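\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\def\trans{^{\mathsf T}}
\def\wh{\widehat}
\def\ol{\overline}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}

\title{A Short Proof of the Validity of Perturbation Resampling for
Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) fits a model in one pass over the data.
Fang, Xu and Yang (2017) obtained confidence regions in the same pass by
running randomly weighted copies of the recursion. Their justification rests
on the averaging theorem of Polyak and Juditsky, and later quantitative
analyses require smooth losses. We give a short, self-contained proof that
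treats their smooth and non-smooth models together. It consists of one
second-moment inequality, one summation by parts, and the central limit
theorem for i.i.d.\ vectors. It needs no matrix products, no martingale or
conditional central limit theorem, and no preliminary proof of consistency.
The original proof uses two hypotheses that the original statements omit: a
rate for the Taylor remainder in the smooth model, and a non-degenerate limit
for the Kolmogorov distance. We assume weaker forms of both, and show by
counterexamples that the statements are false without them.
\end{abstract}

\bigskip
\noindent Keywords: Averaging, Bootstrap, M-estimators, Quantile regression,
Stochastic gradient descent

\section{Introduction}

When data arrive in a stream, or are too many to revisit, parameters are
commonly estimated by stochastic gradient descent \citep{RM}. The average of
the iterates is asymptotically normal \citep{Ruppert,PJ}, but its covariance
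can be awkward to estimate. In quantile regression, for instance, it involves
an unknown density. \citet{FXY} avoided this difficulty by multiplying the
gradients by random weights. Their main result, Theorems 1 and 2 of that
paper, says that the weighted average is asymptotically linear and that its
conditional law consistently estimates the sampling law. A journal version
appeared as \citet{FXY18}. All our references to assumptions and statements
are to the 2017 text.

Most of the work in their proof is done by Theorem 2 of \citet{PJ}. That
theorem requires a study of sums of matrix products, an almost sure
convergence theorem, a stopping-time estimate, and a comparison with a linear
recursion. A conditional Lindeberg argument and a diagonal argument are then
added for the resampling. \citet{LW} and \citet{Shesh} study resampled SGD
through Berry--Esseen bounds. They obtain further conclusions, namely
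intervals from few replicates and rates of approximation, under smoothness
and strong convexity assumptions that exclude quantile regression.

In this paper we prove both theorems directly. The starting point is that the
iterates only have to be known to be \emph{bounded}, which is immediate. We
may then replace the gradient by its linearization outside a large ball. This
makes the mean dynamics globally contracting even for a non-smooth loss, and
a summation by parts gives the linear expansion. The conditional statement
follows from an unconditional limit theorem for two replicates.

Each of these devices has a history. Summation by parts is used for averaged
SGD by \citet{BM}, whose argument for smooth, strongly convex losses is the
closest to Step 3 of our proof. It is also used by \citet{CCZ} for the
geometric median, and by \citet{GB} for locally strongly convex objectives
under higher moment conditions. The recursive inequality in Step 2 is a case
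of a lemma of \citet{Chung}. Altering a recursion away from its root goes
back to \citet{HL}; see also \citet{DM}. The two-replicate argument is due to
\citet{Hoeffding} for permutation tests and was developed for the bootstrap
by \citet{BK}. Our contribution is to combine them into a complete proof that
uses only second moments of the gradient, and to determine how much
smoothness the result needs.

Section 2 recalls the procedure, and Section 3 states the results. Section 4
shows that the two added hypotheses cannot be dropped. Section 5 compares the
proof with the earlier one. The proofs are in the Appendix.

\section{The resampling procedure}

Let $Z_1,Z_2,\dots$ be i.i.d.\ copies of $Z$, write
$\mathcal D_n=(Z_1,\dots,Z_n)$, and let $\theta_0\in\R^p$ minimize
$L(\theta)=\E\,l(\theta;Z)$. Fix a starting point $\wh\theta_0$ and step
sizes $\gamma_n=\gamma n^{-\alpha}$, where $\gamma>0$ and $1/2<\alpha<1$.
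The SGD iterates and their average are
\begin{equation}\label{sgd}
\wh\theta_n=\wh\theta_{n-1}-\gamma_n\nabla l(\wh\theta_{n-1};Z_n),
\qquad \ol\theta_n=\frac1n\sum_{i=1}^n\wh\theta_i .
\end{equation}
Let $W_1,W_2,\dots$ be i.i.d.\ non-negative weights, independent of the data,
with $\E W_1=\mathrm{Var}(W_1)=1$. Starting from
$\wh\theta^*_0=\wh\theta_0$, the perturbed versions are
\begin{equation}\label{psgd}
\wh\theta^*_n=\wh\theta^*_{n-1}-\gamma_nW_n\nabla l(\wh\theta^*_{n-1};Z_n),
\qquad \ol\theta^*_n=\frac1n\sum_{i=1}^n\wh\theta^*_i .
\end{equation}
Running \eqref{psgd} with many independent weight sequences yields a sample
from the law of $\ol\theta^*_n-\ol\theta_n$ under
$\P^*=\P(\,\cdot\mid\mathcal D_n)$. This law is used in place of the unknown
law of $\ol\theta_n-\theta_0$.

Throughout, $\|\cdot\|$ is the Euclidean norm, inequalities between vectors
are coordinatewise, and $o_p$ refers to the joint law of data and weights.

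\section{Theoretical Results}

\subsection{Model Setting 1}

In the first setting $L$ is smooth. As in \citet{FXY}, the stochastic
gradient is unbiased: $\E\nabla l(\theta;Z)=\nabla L(\theta)$. Their
assumptions are as follows.
\begin{enumerate}
\item[(A1).] $L$ is continuously differentiable and strongly convex.
\item[(A2).] $\nabla L$ is Lipschitz.
\item[(A3).] $\nabla^2L$ exists and is continuous near $\theta_0$, and
$S=\nabla^2L(\theta_0)$ is positive definite.
\item[(A4).] $\E\|\nabla l(\theta;Z)\|^2\le C(1+\|\theta\|^2)$ for all
$\theta$, and $\E\|\nabla l(\theta;Z)-\nabla l(\theta_0;Z)\|^2\to0$ as
$\theta\to\theta_0$.
\end{enumerate}
Their proof also uses the bound
$\nabla L(\theta)-S(\theta-\theta_0)=O(\|\theta-\theta_0\|^2)$, which it
attributes to A3. This bound does not follow from A3. Since $1/\alpha<2$, the
following substitute is weaker, and Section 4 shows that it is sharp.
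\begin{enumerate}
\item[(A5).] $\nabla L(\theta)-S(\theta-\theta_0)
=o(\|\theta-\theta_0\|^{1/\alpha})$ as $\theta\to\theta_0$.
\end{enumerate}
Assumption A5 holds for every $\alpha\in(1/2,1)$ if the Hessian is Lipschitz
at $\theta_0$. Put
$V=\E\{\nabla l(\theta_0;Z)\nabla l(\theta_0;Z)\trans\}$.

\begin{Lemma}\label{lem1}
Under A1--A5,
$\sqrt n(\ol\theta_n-\theta_0)\Rightarrow\mathcal N(0,S^{-1}VS^{-1})$.
\end{Lemma}

The proofs of Lemma \ref{lem1} and Theorem \ref{thm1} below do not use A2,
and they use only convexity in place of the strong convexity in A1.

\medskip
\noindent{\bf Example 1} (Logistic regression). Let
$l(\theta;Z)=\log\{1+\exp(-YX\trans\theta)\}$, where $Y=\pm1$ follows the
logistic model, $\E\|X\|^3<\infty$ and $\E XX\trans>0$. Here $\nabla L$ is
bounded, so $L$ is not strongly convex. However, $L$ is convex with a
Lipschitz, positive definite Hessian, and A4 holds by dominated convergence
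because $\|\nabla l\|\le\|X\|$. Our proof therefore covers this model.

\subsection{Model Setting 2}

In the second setting $Z=(Y,X)$, $Y=X\trans\theta_0+\varepsilon$ and
$l(\theta;Z)=\rho(Y-X\trans\theta)$, where $\rho$ need not be differentiable.
The assumptions are those of \citet{FXY}.
\begin{enumerate}
\item[(B1).] $X$ and $\varepsilon$ are independent, $\E\|X\|^4<\infty$,
$\E\varepsilon^2<\infty$, and $G=\E XX\trans$ is positive definite.
\item[(B2).] $\rho$ is convex, $\psi(u)$ lies between its one-sided
derivatives at $u$, and $|\psi(u)|\le C_1(1+|u|)$.
\item[(B3).] The function $\phi(u)=\E\psi(u+\varepsilon)$ satisfies
$\phi(0)=0$, $u\phi(u)>0$ for $u\ne0$, $\dot\phi(0)>0$, and
$|\phi(u)-\dot\phi(0)u|\le C_2u^2$ for $u$ near $0$.
\item[(B4).] The function $\varphi(u)=\E\psi^2(u+\varepsilon)$ is finite near
$0$ and continuous at $0$.
\end{enumerate}
In \eqref{sgd} and \eqref{psgd}, $\nabla l(\theta;Z)$ now stands for
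$-\psi(Y-X\trans\theta)X$.

\begin{Lemma}\label{lem2}
Under B1--B4, $\sqrt n(\ol\theta_n-\theta_0)\Rightarrow
\mathcal N\bigl(0,\varphi(0)\dot\phi(0)^{-2}G^{-1}\bigr)$.
\end{Lemma}

\noindent{\bf Example 2} (Quantile regression). Let $\psi(u)=\tau-I(u<0)$
with $0<\tau<1$. Suppose that $\P(\varepsilon<0)=\tau$ and that
$\varepsilon$ has a positive, Lipschitz density near $0$. Then B2--B4 hold,
and $\varphi(0)=\tau(1-\tau)>0$.

\subsection{Asymptotic properties}

\begin{Theorem}[Model Setting 1]\label{thm1}
Assume A1--A5. Then (i)
\begin{equation}\label{lin1}
\sqrt n(\ol\theta^*_n-\theta_0)
=-\frac1{\sqrt n}S^{-1}\sum_{i=1}^nW_i\nabla l(\theta_0;Z_i)+o_p(1).
\end{equation}
(ii) If the diagonal entries of $S^{-1}VS^{-1}$ are positive, then
\begin{equation}\label{ks}
\sup_{v\in\R^p}\Bigl|\P^*\bigl(\sqrt n(\ol\theta^*_n-\ol\theta_n)\le v\bigr)
-\P\bigl(\sqrt n(\ol\theta_n-\theta_0)\le v\bigr)\Bigr|\to0
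\quad\text{in probability.}
\end{equation}
\end{Theorem}

\begin{Theorem}[Model Setting 2]\label{thm2}
Assume B1--B4. Then (i)
\begin{equation}\label{lin2}
\sqrt n(\ol\theta^*_n-\theta_0)
=\frac1{\sqrt n\,\dot\phi(0)}G^{-1}\sum_{i=1}^nW_i\psi(\varepsilon_i)X_i
+o_p(1).
\end{equation}
(ii) If $\varphi(0)>0$, then \eqref{ks} holds.
\end{Theorem}

The provisos in (ii) follow from positive definiteness of the gradient
covariance at $\theta_0$, which \citet{FXY} require in condition C3 of their
appendix.

\section{Counterexamples}

Theorems \ref{thm1} and \ref{thm2} differ from the original statements only
by A5 and the provisos in (ii). Neither addition can be removed.

\begin{Theorem}\label{thm3}
Let $\alpha\in(1/2,1)$, $\gamma=1/2$ and $p=1$, and let $W_1$ be uniform on
$\{0,2\}$.
\begin{enumerate}
\item[(a)] There are a starting point and a model satisfying A1--A4, with
$S=V=1$ and with $O$ in place of $o$ in A5, for which both \eqref{lin1} and
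\eqref{ks} fail.
\item[(b)] There are a starting point and a model satisfying A1--A5 and
B1--B4, with $V=\varphi(0)=0$, for which \eqref{ks} fails.
\end{enumerate}
\end{Theorem}

The reason for (a) is that the iterates fluctuate on the scale
$n^{-\alpha/2}$. A Taylor remainder of order $|\theta-\theta_0|^{1/\alpha}$
then creates a bias of order $n^{-1/2}$, and the resampling does not
reproduce this bias correctly. For unweighted averaging, a counterexample
under a merely continuous Hessian was given in the \citet{ROOT}, and
\citet{BNS} quantify the corresponding bias under a Lipschitz Hessian. Part
(a) locates the threshold for each $\alpha$ and includes the resampling
statement.

\section{Discussion}

The table lists the steps in the proof of \citet{FXY}, including those inside
the theorem of \citet{PJ} that it quotes, and shows what takes their place.

\begin{center}
\small
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
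\hline
Task & Earlier proof & This paper\\
\hline\hline
Localization & Almost sure convergence, then a moment bound up to a stopping
time & Boundedness, then an ordinary moment bound\\
\hline
Averaging & Estimates for sums of products of the matrices $I-\gamma_iS$,
then comparison with a linear recursion & The identity \eqref{abel}\\
\hline
Normal limit & Martingale central limit theorem & Central limit theorem for
i.i.d.\ vectors\\
\hline
Conditional law & Conditional Lindeberg condition in each direction, then a
diagonal argument & The identity \eqref{two}\\
\hline
\end{tabular}
\end{center}

Apart from elementary facts about expectations and weak convergence, we quote
two results. A non-negative supermartingale converges almost surely to a
finite limit. If $\zeta_i$ are i.i.d.\ centered vectors with finite
covariance $\Lambda$, then
$n^{-1/2}\sum_{i\le n}\zeta_i\Rightarrow\mathcal N(0,\Lambda)$. Like the
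original proof, ours gives no rate in \eqref{ks}. For rates under stronger
assumptions, see \citet{Shesh}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Both settings, with or without weights, are instances of the recursion
\begin{equation}\label{rec}
x_n=x_{n-1}-\gamma_ng(x_{n-1};Z_n),
\end{equation}
where $x_0\in\R^p$ is fixed, $g$ is measurable and the $Z_n$ are i.i.d. Put
$R(x)=\E g(x;Z)$ and $d(x)=\E\|g(x;Z)-g(0;Z)\|^2$. We use three conditions.
\begin{enumerate}
\item[(C1).] $\E\|g(x;Z)\|^2\le C(1+\|x\|^2)$ for all $x$, and $d(x)\to0$ as
$x\to0$.
\item[(C2).] For each $x$, the function $t\mapsto x\trans R(tx)$ is
non-decreasing.
\item[(C3).] $R(0)=0$, and for some positive definite $S$ the remainder
$r(x)=R(x)-Sx$ is $o(\|x\|^{1/\alpha})$ as $x\to0$.
\end{enumerate}

\begin{Proposition}\label{prop}
Under C1--C3,
\begin{equation}\label{exp}
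\frac1{\sqrt n}\sum_{i=1}^nx_i
=-\frac1{\sqrt n}S^{-1}\sum_{i=1}^ng(0;Z_i)+o_p(1).
\end{equation}
\end{Proposition}

\noindent{\bf Proof of Proposition \ref{prop}:}
Squaring \eqref{rec} and using C1 gives
\begin{equation}\label{one}
\E\bigl(\|x_n\|^2\mid Z_1,\dots,Z_{n-1}\bigr)\le
\|x_{n-1}\|^2-2\gamma_nx_{n-1}\trans R(x_{n-1})
+C\gamma_n^2(1+\|x_{n-1}\|^2).
\end{equation}

\emph{Step 1. We may replace C2 by the condition that, for some $c>0$,}
\begin{equation}\label{strong}
x\trans R(x)\ge c\|x\|^2\quad\text{for all }x\in\R^p .
\end{equation}
By C2, $x\trans R(x)\ge x\trans R(0)=0$. So \eqref{one} shows that
$(1+\|x_n\|^2)/\prod_{i\le n}(1+C\gamma_i^2)$ is a non-negative
supermartingale. Since $\sum\gamma_i^2<\infty$, it follows that
$\sup_n\|x_n\|<\infty$ almost surely.

Fix $K>0$, and redefine $g(x;z)$ to be $g(0;z)+Sx$ when $\|x\|>K$. This
preserves C1, C3, $S$ and $g(0;\cdot)$. We check \eqref{strong} for the new
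function. Let $\lambda>0$ be the least eigenvalue of $S$. For $\|x\|>K$ the
new mean is $Sx$, and $x\trans Sx\ge\lambda\|x\|^2$. For $\|x\|\le K$ the
mean is unchanged. By C2 and C3, a sufficiently small $t=t(K)\in(0,1)$ gives
\[
x\trans R(x)\ge x\trans R(tx)\ge\tfrac12\lambda t\|x\|^2
\qquad(\|x\|\le K).
\]
The old and new recursions coincide on the event that the old one satisfies
$\sup_n\|x_n\|\le K$, and the probability of this event tends to one as
$K\to\infty$. It therefore suffices to prove \eqref{exp} for the new
recursion, for each fixed $K$.

\medskip
\emph{Step 2. We have $\E\|x_n\|^2=O(n^{-\alpha})$.}
For non-negative numbers $a_n$ and positive constants $c,C',\beta$,
\begin{equation}\label{chung}
a_n\le(1-c\gamma_n)a_{n-1}+C'\gamma_nn^{-\beta}\ \text{ for large }n
\quad\Longrightarrow\quad a_n=O(n^{-\beta}).
\end{equation}
Indeed, $\{n/(n-1)\}^\beta=1+o(\gamma_n)$ because $\alpha<1$. So for large
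$n$ the numbers $u_n=n^\beta a_n$ satisfy
\[
u_n\le(1-c\gamma_n/2)u_{n-1}+C'\gamma_n\le\max\{u_{n-1},2C'/c\}.
\]
By \eqref{one} and \eqref{strong}, the numbers $a_n=\E\|x_n\|^2$ are finite
and satisfy the hypothesis of \eqref{chung} with $\beta=\alpha$.

\medskip
\emph{Step 3. Summation by parts.}
Let $e_i=g(x_{i-1};Z_i)-g(0;Z_i)-R(x_{i-1})$. By \eqref{rec},
$R(x_{i-1})+g(0;Z_i)=(x_{i-1}-x_i)/\gamma_i-e_i$. With the convention
$\gamma_0^{-1}=0$, summing gives
\begin{equation}\label{abel}
\sum_{i=1}^n\{Sx_{i-1}+r(x_{i-1})+g(0;Z_i)\}
=\sum_{i=1}^n(\gamma_i^{-1}-\gamma_{i-1}^{-1})x_{i-1}
-\frac{x_n}{\gamma_n}-\sum_{i=1}^ne_i .
\end{equation}
Since $\gamma_i^{-1}-\gamma_{i-1}^{-1}=O(i^{\alpha-1})$, Step 2 and the
triangle inequality show that the first two terms on the right have $L^2$
norm $O(n^{\alpha/2})=o(\sqrt n)$. The $e_i$ are martingale differences with
$\E\|e_i\|^2\le\E\,d(x_{i-1})$. For each $\eta>0$, C1 gives a bound
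$d(x)\le\eta+C_\eta\|x\|^2$ on $\R^p$. Hence $\E\|e_i\|^2\to0$ by Step 2, and
by orthogonality the last term also has $L^2$ norm $o(\sqrt n)$. Replacing
$Sx_{i-1}$ by $Sx_i$ on the left adds $S(x_n-x_0)$, which is bounded in
$L^2$. Thus
\begin{equation}\label{L2}
\frac1{\sqrt n}\sum_{i=1}^n\{Sx_i+r(x_{i-1})+g(0;Z_i)\}\to0
\quad\text{in }L^2 .
\end{equation}
Step 2 and \eqref{L2} have used only C1, \eqref{strong} and $R(0)=0$.

It remains to remove $r$. It grows at most linearly by C1, so for each
$\eta>0$ condition C3 gives a bound
$\|r(x)\|\le\eta\|x\|^{1/\alpha}+C_\eta\|x\|^2$ on $\R^p$. By Step 2 and
Jensen's inequality, $\E\|x_n\|^{1/\alpha}=O(n^{-1/2})$, while
$\E\|x_n\|^2=o(n^{-1/2})$. Hence $\E\|r(x_n)\|=o(n^{-1/2})$, and
$n^{-1/2}\sum_{i\le n}r(x_{i-1})\to0$ in $L^1$. With \eqref{L2}, this proves
\eqref{exp}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem1}:}
Take $x_n=\wh\theta_n-\theta_0$ and $g(x;Z)=\nabla l(\theta_0+x;Z)$, so that
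$R(x)=\nabla L(\theta_0+x)$ and $R(0)=0$. Then A4 gives C1, and A3 and A5
give C3. Condition C2 holds because $x\trans R(tx)$ is the derivative of the
convex function $t\mapsto L(\theta_0+tx)$. Now apply Proposition \ref{prop}
and the central limit theorem. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem2}:}
Take $x_n=\wh\theta_n-\theta_0$ and
$g(x;Z)=-\psi(\varepsilon-X\trans x)X$. With $U=-X\trans x$, independence
gives $R(x)=-\E\{\phi(U)X\}$. By convexity of $\rho$, both $\psi$ and $\phi$
are non-decreasing.

For C1, note that $\|g(x;Z)\|\le(1+\|x\|)M$, where
$M=C_1(1+|\varepsilon|+\|X\|)\|X\|$ is square integrable by B1. Also,
\[
0\le\E\{\psi(\varepsilon+)-\psi(\varepsilon-)\}\le\phi(u)-\phi(-u)\to0
\quad\text{as }u\downarrow0 .
\]
So $\psi$ is almost surely continuous at $\varepsilon$, and $d(x)\to0$ by
dominated convergence. Condition C2 holds because
$x\trans R(tx)=\E\{U\phi(tU)\}$. For C3, since $\phi$ grows at most linearly,
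the quadratic bound in B3 holds for all $u$ once $C_2$ is enlarged. With
$S=\dot\phi(0)G$ this yields
\[
\|R(x)-Sx\|\le C_2\,\E\|X\|^3\,\|x\|^2 .
\]
Finally, $g(0;Z)$ has covariance $\varphi(0)G$. Apply Proposition \ref{prop}
and the central limit theorem. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorems \ref{thm1} and \ref{thm2}:}
Let $g$ and $S$ be as in the proof of the corresponding lemma. Put
$\xi_i=-S^{-1}g(0;Z_i)$ and $\Sigma=\E\xi_1\xi_1\trans$.

(i). Regard $(Z_n,W_n)$ as the observation and $Wg(x;Z)$ as the gradient.
This leaves $R$ unchanged and doubles the second moments in C1. So
Proposition \ref{prop} applies to $\wh\theta^*_n-\theta_0$ and gives
$\sqrt n(\ol\theta^*_n-\theta_0)=n^{-1/2}\sum_{i\le n}W_i\xi_i+o_p(1)$. This
is \eqref{lin1} or \eqref{lin2}, according to the setting.

(ii). Subtracting the unweighted expansion \eqref{exp} gives
\[
T_n:=\sqrt n(\ol\theta^*_n-\ol\theta_n)
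=\frac1{\sqrt n}\sum_{i=1}^n(W_i-1)\xi_i+o_p(1).
\]
Construct $T_n'$ from the same data and an independent copy $(W_i')$ of the
weights. The vectors $((W_i-1)\xi_i,(W_i'-1)\xi_i)$ are i.i.d.\ and centered,
with block diagonal covariance $\mathrm{diag}(\Sigma,\Sigma)$. Hence
$(T_n,T_n')$ converges in law to a pair of independent
$\mathcal N(0,\Sigma)$ vectors.

Let $F$ be the distribution function of $\mathcal N(0,\Sigma)$. Its marginals
$F_j$ are continuous because $\Sigma_{jj}>0$. Put $F_n^*(v)=\P^*(T_n\le v)$.
Given the data, $T_n$ and $T_n'$ are i.i.d. So for every
$v\in[-\infty,\infty]^p$,
\begin{equation}\label{two}
\E\{F_n^*(v)-F(v)\}^2
=\P(T_n\le v,\,T_n'\le v)-2F(v)\P(T_n\le v)+F(v)^2\to0 .
\end{equation}
Uniformity follows by P\'olya's argument. Let $\Gamma_k$ be the finite grid
whose $j$th coordinate runs over $F_j^{-1}(i/k)$, $0\le i\le k$, including
$\pm\infty$. Each $v$ lies between two grid points at which the values of $F$
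differ by at most $p/k$. By monotonicity, every distribution function $H$
therefore satisfies
\[
\sup_v|H(v)-F(v)|\le\max_{v\in\Gamma_k}|H(v)-F(v)|+p/k .
\]
Apply this to $F_n^*$, using \eqref{two}, and to the distribution function of
$\sqrt n(\ol\theta_n-\theta_0)$, using Lemma \ref{lem1} or \ref{lem2}.
Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{ks}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}:}
(a). Put $q=1/\alpha\in(1,2)$. Let $Z\sim\mathcal N(0,1)$, $\wh\theta_0=0$,
and
\[
l(\theta;Z)=\frac12(\theta-Z)^2+\int_0^\theta r(x)\,dx,
\qquad r(x)=\frac12\int_0^{|x|}\min(t^{q-1},1)\,dt .
\]
Then $L''=1+r'$ is continuous with values in $[1/2,3/2]$, and A1--A4 hold
with $\theta_0=0$ and $S=V=1$. Moreover,
\begin{equation}\label{rb}
0\le r(x)\le\frac{|x|^q}{2q}\le r(x)+x^2 .
\end{equation}
Both \eqref{sgd} and \eqref{psgd} take the form
\[
x_n=x_{n-1}-\gamma_nw_n\{x_{n-1}+r(x_{n-1})-Z_n\},
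\]
where $w_n\in\{0,m\}$ has mean one, with $m=1$ and $m=2$ respectively. Note
that $w_n^2=mw_n$ and $0\le\gamma_nw_n\le1$. Since C1, \eqref{strong} and
$R(0)=0$ hold, we have $\E x_n^2=O(\gamma_n)$ and \eqref{L2}. By \eqref{rb},
the $L^{2/q}$ norm of $r(x_n)$ is $O(n^{-1/2})$. So \eqref{L2} shows that
$\sqrt n\,\ol\theta_n$ and $\sqrt n\,\ol\theta^*_n$ are bounded in $L^{2/q}$,
and hence uniformly integrable. We compute their limiting means.

Let $y_0=0$ and $y_n=(1-\gamma_nw_n)y_{n-1}+\gamma_nw_nZ_n$. Then
\[
\E|x_n-y_n|\le(1-\gamma_n)\E|x_{n-1}-y_{n-1}|+\gamma_n\E\,r(x_{n-1}),
\]
so \eqref{chung} gives $\E|x_n-y_n|=O(n^{-1/2})=o(\sqrt{\gamma_n})$. Given
the weights, $y_n$ is centered normal with variance
$s_n=(1-\gamma_nw_n)^2s_{n-1}+\gamma_n^2w_n^2$. Put $t_n=m\gamma_n/2$. Since
$w_n^2=mw_n$,
\[
s_n-t_n=(1-\gamma_nw_n)^2(s_{n-1}-t_n)+t_n\gamma_n^2w_n^2 .
\]
Both $t_{n-1}-t_n$ and $\gamma_n^3$ are $O(\gamma_n/n)$, so
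\[
\E|s_n-t_n|\le(1-\gamma_n)\E|s_{n-1}-t_{n-1}|+O(\gamma_n/n).
\]
By \eqref{chung}, $\E|s_n-t_n|=O(1/n)=o(\gamma_n)$. Consequently
$x_n/\sqrt{\gamma_n}\Rightarrow\mathcal N(0,m/2)$. This sequence is bounded
in $L^2$, so its $q$th absolute moments converge. By \eqref{rb},
\[
\sqrt n\,\E\,r(x_n)\to\tfrac12b\,m^{q/2},
\qquad\text{where } b=2^{-q}q^{-1}\E|Z|^q>0 .
\]
Taking expectations in \eqref{L2}, we obtain
\[
\E(\sqrt n\,\ol\theta_n)\to-b,\qquad
\E(\sqrt n\,\ol\theta^*_n)\to-2^{q/2}b .
\]

If \eqref{lin1} held, uniform integrability would force the second limit to
be zero. If \eqref{ks} held, then averaging over the data would show that the
Kolmogorov distance between the unconditional laws of
$\sqrt n(\ol\theta^*_n-\ol\theta_n)$ and $\sqrt n\,\ol\theta_n$ tends to
zero. After clipping to $[-K,K]$, their means differ by at most $2K$ times
this distance. Uniform integrability would then give $(2^{q/2}-1)b=b$, which
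is false because $q<2$.

(b). Take $X\equiv1$, $\varepsilon\equiv0$, $\theta_0=0$, $\rho(u)=u^2/2$ and
$\wh\theta_0=1$, so that $l(\theta;Z)=\theta^2/2$. Then A1--A5 and B1--B4
hold with $V=\varphi(0)=0$. We have
$\wh\theta_n=\prod_{i\le n}(1-\gamma_i)>0$, whereas $\wh\theta^*_n=0$ for all
$n\ge1$ on the event $W_1=2$. At $v=0$, the first probability in \eqref{ks}
is thus at least $1/2$ and the second is zero. \hfill$\Box$

\end{document}
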